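\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,left=3.25cm,right=3.25cm]{geometry}
\usepackage{hyperref}

\newtheorem{Prop}{Proposition}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\EEE}[1]{\operatorname{\mathbb{E}}\left[\,#1\,\right]}
\newcommand{\VVV}[1]{\operatorname{\mathbb{V}}\left[\,#1\,\right]}
\newcommand{\PPP}[1]{\operatorname{\mathbb{P}}\left(\,#1\,\right)}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vol}{\operatorname{vol}_d}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{An elementary proof of the variance bound\\ for Voronoi integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral can be estimated by sampling the integrand on a Poisson point process and weighting each value by the volume of its Voronoi cell. Vandewi\`ele, Chenavier, Delepoulle and Renaud proved that, for a compactly supported $\alpha$-H\"older function on $\RR^d$ and intensity $n$, this estimator is unbiased and has variance at most $cn^{-1-2\alpha/d}$.

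We give a short proof of their result from the definition of the Poisson process. It needs neither the Poincar\'e inequality nor the Slivnyak--Mecke formula, and no estimate on the size or shape of a Voronoi cell.

The constant is explicit, and the same argument applies to discontinuous integrands.
\end{abstract}

\section{Monte Carlo methods and Voronoi weights}

\subsection{Background on convergence rates}

The average of $n$ independent evaluations of an integrand has variance of order $n^{-1}$, however regular the integrand is. Weights that depend on the positions of the samples can do better. For example, Leluc, Portier, Segers and Zhuman \cite{Leluc} use nearest-neighbor interpolants as control variates for an i.i.d.\ sample, and obtain a mean squared error $O(n^{-1-2\alpha/d})$ for $\alpha$-H\"older functions in dimension $d$.

\subsection{Weighting by Voronoi cells}

Let $|\cdot|$ be the Euclidean norm on $\RR^d$, $d\geq 1$. We write $B(z,r)$ for the open ball with center $z$ and radius $r$, and $\kappa_d=\vol(B(0,1))$. A point $x$ of a locally finite set $S\subset\RR^d$ has the Voronoi cell
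\[
C_S(x)=\big\{z\in\RR^d: |z-x|\leq |z-x'| \text{ for all } x'\in S\big\},
\]
whose volume $v_S(x)$ serves as the weight of the sample $f(x)$.

When $S$ is a Poisson process and $f$ is an indicator function, the weighted sum is the volume of the Poisson--Voronoi approximation of a set. Heveling and Reitzner \cite{Heveling} bound its variance for convex bodies with a jackknife inequality. Reitzner, Spodarev and Zaporozhets \cite{Reitzner} treat sets of finite perimeter by expanding moments with the Slivnyak--Mecke formula.

Vandewi\`ele et al.\ \cite{Vandewiele} treat H\"older functions and apply the estimator to image rendering. Their proof, the only earlier one we know of, starts from the Poincar\'e inequality and describes how a new point takes volume from its Voronoi neighbors. The resulting sums over neighbors and pairs of neighbors are estimated with the Slivnyak--Mecke formula, the fourth moment of the volume of the typical cell, and the tail of its circumscribed radius.

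The purpose of this note is to prove the same result with none of these tools.

\section{Mean and variance of the Poisson--Voronoi estimator}

Let $f:\RR^d\to\RR$ have compact support $W$, and assume that there are $k\geq0$ and $\alpha\in(0,1]$ with
\[
|f(x)-f(y)|\leq k|x-y|^\alpha \qquad\text{for all } x,y\in\RR^d.
\]
For $n>0$, let $\eta_n$ be a homogeneous Poisson process of intensity $n$ on $\RR^d$. It is almost surely locally finite and nonempty. We use three immediate consequences of its definition:
\begin{enumerate}[(a)]
\item $\eta_n-z$ has the same distribution as $\eta_n$, for every $z\in\RR^d$;
\item a ball $B$ contains no point of $\eta_n$ with probability $e^{-n\vol(B)}$;
\item the restrictions of $\eta_n$ to two disjoint balls are independent.
\end{enumerate}
Set
\[
I_n(f)=\sum_{x\in\eta_n}f(x)v_{\eta_n}(x)
\qquad\text{and}\qquad
A=\sum_{j\geq1}j^{3/2}e^{(1-j)/2}<\infty .
\]
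The following is Proposition 1 of \cite{Vandewiele}, with an explicit constant.

\begin{Prop}\label{prop:variance}
For every $n>0$,
\begin{enumerate}[(i)]
\item $\EEE{I_n(f)}=\int_{\RR^d}f(x)\dd x$;
\item $\VVV{I_n(f)}\leq c\,n^{-1-\frac{2\alpha}{d}}$, where $c=2^{d+1}A^2\kappa_d^{-2\alpha/d}k^2\vol(W)$.
\end{enumerate}
\end{Prop}

The idea is to integrate over locations instead of summing over cells. If $z+Y_z$ is the point of $\eta_n$ nearest to $z$, the error of the estimator is the integral of $f(z+Y_z)-f(z)$. We cut this integrand into layers according to the length of $Y_z$. A layer in which $|Y_z|<r$ depends, at $z$, only on the points in the fixed ball $B(z,r)$, so its covariances vanish beyond distance $2r$. For $r$ of order $n^{-1/d}$, this finite range gives the factor $n^{-1}$ and the H\"older condition gives the factor $n^{-2\alpha/d}$. Layers with larger $r$ require large empty balls and are exponentially small.

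The ingredients have precedents. The nearest-neighbor interpolant is standard; see \cite[Section 2.1]{Leluc}. Our argument for (i) is the usual proof that a stationary transport preserves intensity; see Klatt, Last, Lotz and Yogeshwaran \cite[Proposition 2.3]{Klatt}, who also study asymptotic variances under such transports. For indicator functions, disjoint empty balls and translates of the set both appear in \cite{Reitzner}. The length $|Y_z|$ is a radius of stabilization in the spirit of Penrose and Yukich \cite{Penrose}, and approximation by variables of finite range is a classical device for dependent sequences \cite{Ibragimov}. Our contribution is to apply the layer decomposition to the interpolation error, which removes the geometry of the tessellation from the problem.

The complete proof is in Appendix \ref{annex:proof}.

\section{Application to less regular integrands}

Regularity enters the proof through a single estimate on the modulus of continuity
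\[
\omega_f(r)=\sup_{|y|\leq r}\left(\int_{\RR^d}\big(f(z+y)-f(z)\big)^2\dd z\right)^{1/2}.
\]
Keeping this quantity in the bound gives a more general statement, proved in Appendix \ref{annex:general}.

\begin{Prop}\label{prop:general}
Let $f$ be any Borel function in $L^1(\RR^d)\cap L^2(\RR^d)$. For every $n>0$, the estimator $I_n(f)$ is unbiased and
\[
\VVV{I_n(f)}\leq \frac{2^dA^2}{n}\,\omega_f\big((n\kappa_d)^{-1/d}\big)^2 .
\]
\end{Prop}

Translations are continuous in $L^2$, so the variance is $o(n^{-1})$ for every such $f$. Here are two cases with a rate.

\begin{description}
\item[Indicator functions.] If a Borel set $D$ has finite volume and finite perimeter, then $\vol(D\triangle(D-y))\leq \operatorname{Per}(D)|y|$ for all $y$ \cite[Theorem 14]{Galerne}. Hence
\[
\VVV{I_n(\ind{D})}\leq 2^dA^2\kappa_d^{-1/d}\operatorname{Per}(D)\,n^{-1-\frac1d}
\]
for every $n>0$. This recovers the first bound of \cite[Corollary 2.2]{Reitzner}, stated there for large $n$.

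\item[Functions on a pixel.] Let $W=[-\frac12,\frac12]^2$. Suppose that $f$ vanishes outside $W$, that $|f|\leq M$, and that the H\"older condition holds for $x,y\in W$ only. The test functions $|x_1x_2|^\alpha$ of \cite{Vandewiele}, extended by zero, are of this type; they jump across $\partial W$, so Proposition \ref{prop:variance} does not cover them. Integrating separately over $W\cap(W-y)$ and $W\triangle(W-y)$ gives $\omega_f(r)^2\leq k^2r^{2\alpha}+4M^2r$. The variance of $I_n(f)$ is therefore $O(n^{-1-\min(\alpha,1/2)})$.
\end{description}

\section{Discussion and perspectives}

Each property of $\eta_n$ has one role. Property (a) gives unbiasedness, (b) makes the layers summable, and (c) gives each layer a finite range. In particular, assertion (i) holds for every almost surely nonempty stationary simple point process.

The authors of \cite{Vandewiele} also ask about a central limit theorem and about determinantal processes. We do not address these questions. For the second, our method would need a covariance estimate in place of (c).

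\appendix

\section{Proof of Proposition \ref{prop:variance}}\label{annex:proof}

\begin{proof}
Integrals are over $\RR^d$ unless indicated otherwise. Let $z+Y_z$ be the point of $\eta_n$ nearest to $z$, with ties broken lexicographically. The cells cover $\RR^d$ and overlap only in a null set, so
\[
I_n(f)=\int f(z+Y_z)\dd z .
\]
By (a), every $Y_z$ has the distribution of $Y:=Y_0$. Fubini's theorem therefore gives
\begin{equation}\label{eq:shift}
\EEE{\int\varphi(z,Y_z)\dd z}=\EEE{\int\varphi(z,Y)\dd z}
\end{equation}
for Borel $\varphi\geq0$, and for signed $\varphi$ whenever the right-hand side is finite for $|\varphi|$. The choice $\varphi(z,y)=|f(z+y)|$ shows that $I_n(f)$ converges absolutely almost surely and is integrable. The choice $\varphi(z,y)=f(z+y)$ then proves (i), since $\int f(z+Y)\dd z=\int f$.

To prove (ii), put $r_j=(j/(n\kappa_d))^{1/d}$ for $j\geq0$, so that a ball of radius $r_j$ has volume $j/n$. For $j\geq1$, define
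\[
g_j(z)=\big(f(z+Y_z)-f(z)\big)\ind{r_{j-1}\leq|Y_z|<r_j},
\qquad G_j=\int g_j(z)\dd z .
\]
Then $I_n(f)-\int f=\sum_{j\geq1}G_j$ almost surely, and $\EEE{G_j}=0$ by \eqref{eq:shift}.

We first bound the size of $g_j$. For $|y|<r_j$, the function $z\mapsto f(z+y)-f(z)$ is at most $kr_j^\alpha$ in absolute value and vanishes outside $W\cup(W-y)$. Also $\PPP{|Y|\geq r_{j-1}}=e^{1-j}$ by (b). Thus \eqref{eq:shift} gives
\begin{equation}\label{eq:size}
\int\EEE{g_j(z)^2}\dd z\leq 2\vol(W)\,k^2r_j^{2\alpha}\,e^{1-j}.
\end{equation}

Next, $g_j(z)$ is a function of $\eta_n\cap B(z,r_j)$: if this set is empty then $g_j(z)=0$, and otherwise it contains the point nearest to $z$. By (c), $g_j(z)$ and $g_j(w)$ are independent when $|z-w|\geq2r_j$. Since $g_j$ is bounded and vanishes outside a fixed bounded set, Fubini's theorem applies and yields
\begin{align}
\EEE{G_j^2}=\VVV{G_j}
&=\iint_{|z-w|<2r_j}\operatorname{Cov}\big(g_j(z),g_j(w)\big)\dd z\dd w\notag\\
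&\leq\iint_{|z-w|<2r_j}\frac{\EEE{g_j(z)^2}+\EEE{g_j(w)^2}}{2}\dd z\dd w\notag\\
&=\frac{2^dj}{n}\int\EEE{g_j(z)^2}\dd z .\label{eq:range}
\end{align}

Finally, the triangle inequality in $L^2(\mathbb{P})$, together with \eqref{eq:size} and \eqref{eq:range}, gives
\[
\VVV{I_n(f)}^{1/2}\leq\sum_{j\geq1}\EEE{G_j^2}^{1/2}
\leq\left(\frac{2^{d+1}k^2\vol(W)}{n\,(n\kappa_d)^{2\alpha/d}}\right)^{1/2}
\sum_{j\geq1}j^{\frac12+\frac{\alpha}{d}}\,e^{(1-j)/2}.
\]
The last series is at most $A$ because $\alpha\leq d$. Squaring proves (ii).
\end{proof}

\section{Proof of Proposition \ref{prop:general}}\label{annex:general}

\begin{proof}
In Appendix \ref{annex:proof}, assertion (i) and the decomposition into the centered variables $G_j$ use only that $f$ is Borel and integrable. Cutting a translation into $j$ equal steps gives $\omega_f(r_j)\leq\omega_f(jr_1)\leq j\,\omega_f(r_1)$. By \eqref{eq:shift} and (b), we can therefore replace \eqref{eq:size} with
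\[
\int\EEE{g_j(z)^2}\dd z\leq j^2\,\omega_f(r_1)^2\,e^{1-j}.
\]
The use of Fubini's theorem in \eqref{eq:range} is still justified: treating $|z-w|\geq2r_j$ and $|z-w|<2r_j$ separately, we get
\[
\iint\EEE{|g_j(z)g_j(w)|}\dd z\dd w
\leq\left(2\int|f|\right)^2+\frac{2^dj}{n}\int\EEE{g_j(z)^2}\dd z<\infty .
\]
Hence $\EEE{G_j^2}^{1/2}\leq(2^d/n)^{1/2}\,\omega_f(r_1)\,j^{3/2}e^{(1-j)/2}$, and summing over $j$ gives the result.
\end{proof}

\end{document}
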